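# The Limits of Learning with Designed Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that sees only $k<d$ attributes of each example cannot minimize the absolute loss or the hinge loss to arbitrary precision (Bullins, Hazan and Koren, 2016). We ask how much of this limit remains when the measurements can be redesigned. The learner fixes $M$ arbitrary linear maps of rank at most $k$ and observes each example through one of them. Examples lie in the Euclidean unit ball, and the competing predictors have norm at most $3$. We prove that the best possible design has precision limit

$$\Theta\left(\Big[\sqrt{\tfrac{dk}{d-k}\log M}+d\big(M^{1/(d-k)}-1\big)\Big]^{-1}\right),$$

with absolute constants, whenever $d-k\ge\log d$ and $d^{C_0}\le M\le e^{(d-k)^2}$ for an absolute constant $C_0$. We also show that the limit of each individual design is determined, up to a factor $O(d)$, by the order of the first moment that it fails to identify. Finally, any $M$ maps of rank $d-1$ with distinct kernels have limit $1/M$ up to a factor $O(\log^2M)$, in every dimension. The results are information-theoretic, and the lower bounds apply to learners that output nonlinear predictors.

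## 1 Introduction

A laboratory that can run only a few tests per patient may still be free to choose what those tests measure. It can pool specimens, for instance, and measure linear combinations of the original attributes. It is therefore natural to ask whether the known limits on learning from few attributes come from a poor choice of tests.

In the limited attribute observation (LAO) model of Ben-David and Dichterman [2], the learner sees the label and $k$ of the $d$ coordinates of each training example. Two coordinates suffice for arbitrarily accurate regression with the squared loss [4, 9]. Bullins, Hazan and Koren [3] showed that even $d-1$ do not suffice for the absolute loss or the hinge loss. On the Euclidean ball, their lower bound on the excess loss is $\Omega(d^{-2})$ for the absolute loss and exponentially small for the hinge loss. Their algorithm attains $O(d^{-1/2})$ when $k=d-1$.

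We replace coordinate subsets by a *menu* of $M$ linear maps of rank at most $k$, called *views*. LAO corresponds to one particular menu with $\binom dk$ views. If every linear map were available, rank one would already determine the distribution, by the Cramér–Wold theorem. Our question is how quickly the limit disappears as the menu grows.

Our main theorem answers this up to an absolute constant, for $d-k\ge\log d$ and $d^{C_0}\le M\le e^{(d-k)^2}$. When $k\le d/2$, the answer in this range has three regimes:

| Size of the menu | Precision limit of the best menu |
|---|---|
| $\log M\le k$ | $\Theta(1/\sqrt{k\log M})$ |
| $k\le\log M\le d$ | $\Theta(1/\log M)$ |
| $\log M\ge d$ | $\Theta(d^{-1}M^{-1/(d-k)})$ |

Thus the returns are only logarithmic until the menu is exponentially large in the dimension. In the middle regime, $k$ measurements per example give the same order of precision as one.

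We add two results on individual menus. If $r$ is the order of the first unidentified moment, the limit lies between $c/(dr)$ and $C/r$. If each view hides exactly one direction, and these directions are distinct, the limit lies between $c/(M\log^2M)$ and $C/M$. For LAO with $k=d-1$, this narrows the gap in [3] to $\Omega(1/(d\log^2d))$ against $O(1/d)$, for both losses in the normalization of Section 2.

The qualitative picture is classical. A set of projections determines every compactly supported distribution exactly when no nonzero homogeneous polynomial vanishes on its directions [1, 6]. The dual statement concerns the density of ridge functions [12]. Logan [13] showed that planar functions invisible in $M$ projections are concentrated at frequencies of order at least $M$. Khalfin and Klebanov [10] bounded smoothed distances between measures with common marginals. Cholaquidis [5] recently obtained sharp stability rates for certain sets of directions that do identify the distribution. We need lower bounds for exactly equal projections that hold for every menu, control the dimension, and separate the optimal predictors.

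Several of our tools have earlier sources. The reduction to two indistinguishable distributions follows [3]. Hiding a moment-matching profile along one direction comes from Diakonikolas, Kane and Stewart [8]. Kou, Wang and Meka [11] combine that idea with polynomial losses to obtain sample bounds under random erasures, where complete examples occur with positive probability. Harmonic expansions and dimension counts are standard in lower bounds for ridge approximation and random features [7, 14, 16]. Choosing a direction by maximizing a product of linear forms comes from proofs of plank theorems [15, 17].

## 2 Setup and Statement of Results

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. Examples $(x,y)$ are drawn independently from a distribution $\mathcal D$, with $x\in\mathbb B$. Every result holds for each of two losses:

- the absolute loss $\ell(p,y)=|p-y|$, with $|y|\le3$;
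- the hinge loss $\ell(p,y)=\max\{0,1-yp\}$, with $y\in\{\pm1\}$.

Write $L_{\mathcal D}(h)=\mathbb E\,\ell(h(x),y)$, and identify $w$ with the predictor $x\mapsto w^\top x$. The competitors satisfy $\|w\|\le3$. For the absolute loss, any common bound on $\|w\|$ and $|y|$ is equivalent by scaling. For the hinge loss the radius must exceed $1$, since otherwise the loss is affine in $w$. The hinge theorem of [3] is stated with radius $1$, so we compare only with the order of its bound.

A *menu* $\mathcal M$ is a list of linear maps $A_1,\dots,A_M$ on $\mathbb R^d$, each of rank less than $d$. For each training example the learner sees $y$, chooses $j$, and sees $A_jx$. The choice may be random and may depend on everything seen so far. The learner then outputs a measurable predictor $\hat h$, which is evaluated on complete examples. The *precision limit* is

$$\varepsilon(\mathcal M)=\inf\ \sup_{\mathcal D}\Big(\mathbb E\,L_{\mathcal D}(\hat h)-\min_{\|w\|\le3}L_{\mathcal D}(w)\Big),$$

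where the infimum runs over all learners and all finite sample sizes. Our upper bounds use learners that output a vector of norm at most $3$.

Let $\varepsilon^*(d,k,M)$ be the infimum of $\varepsilon(\mathcal M)$ over menus with at most $M$ views of rank at most $k$. Throughout, $1\le k<d$ and $m=d-k$. Logarithms are natural. The letters $c,C$ denote positive absolute constants whose values may change.

### 2.1 Main Results

We begin with the best menu of a given size.

**Theorem 1.** *There is an absolute constant $C_0$ such that, if $m\ge\log d$ and $d^{C_0}\le M\le e^{m^2}$, then*

$$\frac c\Phi\le\varepsilon^*(d,k,M)\le\frac C\Phi,\qquad\text{where}\quad\Phi=\sqrt{\frac{dk\log M}{m}}+d\,(M^{1/m}-1).$$

The theorem also covers a learner that assembles its views from individual tests.

**Corollary 2.** *Suppose the learner designs $N$ linear functionals and evaluates at most $k$ of them on each example, possibly adaptively. If $N\ge d^{C_0}$ and $k\log N\le d/2$, the best design has precision limit $\Theta(1/(k\log N))$.*

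For a given menu, let $r(\mathcal M)$ be the least degree of a nonzero homogeneous polynomial that vanishes on the row space of every $A_j$. This is the order of the first moment that the menu fails to identify.

**Theorem 3.** *Every menu on $\mathbb R^d$ satisfies*

$$\frac{c}{d\,r(\mathcal M)}\le\varepsilon(\mathcal M)\le\frac{C}{r(\mathcal M)}.$$

**Corollary 4.** *For all $1\le k<d$ and $M\ge d$,*

$$c\,d^{-2}M^{-1/m}\le\varepsilon^*(d,k,M)\le C\,(d/M)^{1/m}.$$

In a fixed dimension, low-order moments therefore give the optimal order of precision for every menu. Some dependence on $d$ is necessary in Theorem 3. For $k=1$ and $M=\lceil d^{C_0}\rceil$, counting coefficients gives $r(\mathcal M)=O(1)$, while Theorem 1 provides a menu with limit $O(1/\log d)$.

The last result has no dependence on the dimension. It covers the case $k=d-1$ studied in [3].

**Theorem 5.** *Every menu of $M\ge2$ views satisfies $\varepsilon(\mathcal M)\ge c/(M\log^2M)$. If the views have rank $d-1$ and pairwise distinct kernels, then also $\varepsilon(\mathcal M)\le C/M$.*

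## 3 Lower Bounds

We first reduce all three lower bounds to the construction of a signed measure. We then carry out the construction for Theorem 1. The constructions for Theorems 3 and 5 are in Appendix A.

### 3.1 Lower bounds from invisible measures

Following the usage in tomography, a *ghost* is a finite signed measure $\mu$ on $\mathbb B$ whose image under every $A_j$ is zero. Write $|\mu|$ for its variation measure and $\|\mu\|=|\mu|(\mathbb B)$. Let $\operatorname{clip}(t)=\max\{-1,\min\{1,t\}\}$.

**Lemma 6.** *Let $\alpha,\gamma\in(0,1]$. Suppose a nonzero ghost $\mu$ and a unit vector $w$ satisfy*

$$\int\operatorname{clip}(w^\top x/\gamma)\,d\mu(x)\ge\alpha\|\mu\|.$$

*Then there are distributions $\mathcal D_+,\mathcal D_-$ that give the same law to $(A_jx,y)$ for every $j$, and on which every predictor has average excess loss at least $2^{-11}\alpha^3\gamma$. In particular, $\varepsilon(\mathcal M)\ge2^{-11}\alpha^3\gamma$.*

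*Proof.* Normalize $\|\mu\|=1$. A ghost has total mass zero, so $|\mu|+\sigma\mu$ is a probability measure for $\sigma=\pm1$. Put $\kappa=\alpha/64$. Given $z\in\mathbb B$, draw $v$ uniformly from $[-\gamma,\gamma]$ and set

$$x=\tfrac12w+\kappa(z+vw),\qquad u=2w^\top x-1=2\kappa(w^\top z+v).$$

Then $x\in\mathbb B$, $|u|\le4\kappa$, and $u$ has density at most $1/(4\kappa\gamma)$. Let $\mathcal D_\sigma$ be an equal mixture of two components.

- *Signal.* Draw $z\sim|\mu|+\sigma\mu$ and output $(x,1)$.
- *Balance.* Draw $z\sim|\mu|$. For the absolute loss, output $(x,1+\operatorname{sign}u)$. For the hinge loss, output $(x,-1)$ if $u<0$, and otherwise output the origin with a uniformly random label.

Since $\mu$ is a ghost, the law of $(A_jx,y)$ does not depend on $\sigma$.

Let $\ell_0(u)=\ell(1+u,1)$. For $u\ne0$ we have $\ell_0'(u)=\beta\operatorname{sign}u+\text{const}$, with $\beta=1$ for the absolute loss and $\beta=1/2$ for the hinge loss. For predictions in $[0,2]$, a balancing example at $x$ has affine loss with slope $-\ell_0'(u)$. A balancing example is moved to the origin only when $\ell_0'(u)=0$, and the prediction $0$ is optimal there.

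Under $(\mathcal D_++\mathcal D_-)/2$, both components use $z\sim|\mu|$. Their slopes then cancel at the prediction $2w^\top x=1+u$, for each $x$. By convexity, $2w$ minimizes $L_{\mathcal D_+}+L_{\mathcal D_-}$ among all measurable predictors.

It remains to improve on $2w$ under each distribution separately. Set $\delta=\alpha\kappa\gamma/2$ and $w_\sigma=2(1-\sigma\delta)w$, so $\|w_\sigma\|\le3$. The prediction $w_\sigma^\top x$ is within $4\kappa\delta$ of $1+u-\sigma\delta$. Moreover,

$$\ell_0(u-\sigma\delta)-\ell_0(u)\le-\sigma\delta\,\ell_0'(u)+2\beta\delta\,\mathbf 1\{|u|\le\delta\},\qquad\Pr(|u|\le\delta)\le\alpha/4.$$

Add the contribution of the balancing component and use $\mathbb E_v\operatorname{sign}u=\operatorname{clip}(w^\top z/\gamma)$. This gives

$$2\big(L_{\mathcal D_\sigma}(w_\sigma)-L_{\mathcal D_\sigma}(2w)\big)\le-\beta\delta\int\operatorname{clip}(w^\top z/\gamma)\,d\mu+\frac{\beta\delta\alpha}2+8\kappa\delta\le-\frac{\delta\alpha}8.$$

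Every predictor therefore has average excess loss at least $\delta\alpha/16=2^{-11}\alpha^3\gamma$. A learner's output has the same law under both distributions, which proves the last claim. ∎

We will look for ghosts whose projection along $w$ is close to the following profile. It is constructed in Appendix A.1.

**Lemma 7.** *Let $r\ge1$ be an integer, let $a>0$, and put $T=r/a$. There is an odd function $g$, supported on $[-a,a]$, such that*

1. *$\int t^jg(t)\,dt=0$ for $0\le j\le r$;*
2. *$\|g\|_1\le\pi$, $\ |g(t)|\le Te^{-rt^2/(2a^2)}$, and $t^2|g(t)|\le1/T$;*
3. *$\int\operatorname{clip}(10Tt)\,g(t)\,dt\ge1/10$.*

### 3.2 Lower bounds from the size of the menu

We place the profile along a random direction on a sphere. The views capture only a small fraction of the spherical harmonics of each high degree. Subtracting that fraction produces an exact ghost and changes the profile very little.

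**Lemma 8.** *Let $k+3\le n\le d$, and let $r\ge1$ be an integer with $(1+r/n)^{n-k-2}\ge6000\,nM$. Then every menu of at most $M$ views of rank at most $k$ has $\varepsilon(\mathcal M)\ge c/\sqrt{r(r+n)}$.*

*Proof of Theorem 1 (lower bound).* Write $\lambda=\log M$. For large $C_0$, the hypotheses imply $m\ge3$ and $\lambda\ge1$. In each case below, $r$ is the least integer allowed by Lemma 8.

Suppose $\lambda\ge m$, and take $n=d$. Since $m\ge\max\{3,\log d\}$, we have $(6000d)^{1/(m-2)}\le C$. Since $\lambda\le m^2$, we have $M^{1/(m-2)}\le e^6M^{1/m}$. Hence $r+d\le CdM^{1/m}\le C\Phi$, where the last step uses $M^{1/m}\ge e$.

Suppose $\lambda<m$. Take $m'=\min\{m,\,k+\lceil\lambda\rceil+1\}$ and $n=k+m'$. Then $m'\ge\max\{3,\lambda\}$ and $\log(6000nM)\le C\lambda$, so $r\le Cn\lambda/m'\le Cn$. Also $n\le4(k+\lambda)$. Finally $n/m'\le2d/m$, because either $m'=m$ or $m'>k$. Using $d(M^{1/m}-1)\ge d\lambda/m$, we obtain

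$$r(r+n)\le\frac{Cn^2\lambda}{m'}\le\frac{Cd(k+\lambda)\lambda}m\le C\Phi^2.\qquad∎$$

*Proof of Lemma 8.* Restrict the views to $\mathbb R^n\subseteq\mathbb R^d$, and give the sphere $S^{n-1}$ its uniform probability measure. Recall that $L^2(S^{n-1})$ is the orthogonal sum of the spaces $\mathcal H_l$ of spherical harmonics of degree $l$. The homogeneous polynomials of degree $l$ decompose as $\mathcal P_l=\mathcal H_l\oplus\|x\|^2\mathcal P_{l-2}$, and $\dim\mathcal H_l\ge\binom{l+n-2}{n-2}$. Both decompositions commute with orthogonal maps.

For each $j$, choose a $k$-dimensional subspace containing the row space of the restricted view. Let $G_j$ be the group of orthogonal maps that fix this subspace pointwise. A bounded function of $A_jx$ is $G_j$-invariant, and hence so are its harmonic components.

The $G_j$-invariant polynomials are the polynomials in $k$ coordinates and the squared norm of the other $n-k$. The invariant part of $\mathcal P_l$ thus has dimension $\sum_{0\le i\le l/2}\binom{l-2i+k-1}{k-1}$. By subtraction, the invariant part of $\mathcal H_l$ has dimension $\binom{l+k-1}{k-1}$. Let $W_l\subseteq\mathcal H_l$ be the sum of these invariant parts over all $j$. For $l\ge r$,

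$$\frac{\dim W_l}{\dim\mathcal H_l}\le M\prod_{i=k}^{n-2}\frac i{l+i}\le M(1+r/n)^{-(n-k-1)}.\tag{1}$$

Let $\Pi$ be the orthogonal projection onto the closed sum of all the $W_l$. Its range contains every bounded function of every view.

Apply Lemma 7 with $a=\frac12\sqrt{r/(r+n)}$, so that $T=2\sqrt{r(r+n)}$. For a unit vector $w$, the variable $w^\top x$ has density $\omega(t)=c_n(1-t^2)^{(n-3)/2}$, with $c_n\ge1/2$. On $[-a,a]$ we have $\omega(t)\ge\frac12e^{-nt^2}$, while $|g(t)|\le Te^{-nt^2}$. The function $\psi_w(x)=(g/\omega)(w^\top x)$ therefore satisfies

$$\|\psi_w\|_1\le\pi,\qquad\|\psi_w\|_\infty\le2T,\qquad\|\psi_w\|_2^2\le4\pi n(1+r/n).$$

The Funk–Hecke formula states that $\langle\psi_w,Y\rangle=\chi_lY(w)$ for all $Y\in\mathcal H_l$, where $\chi_l$ is the integral of $g$ against a Gegenbauer polynomial of degree $l$. In particular, $\chi_l=0$ for $l\le r$. Summing over orthonormal bases and averaging over a uniform $w$ gives

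$$\|\psi_w\|_2^2=\sum_l\chi_l^2\dim\mathcal H_l,\qquad\mathbb E_w\|\Pi\psi_w\|_2^2=\sum_l\chi_l^2\dim W_l.$$

By (1), the second quantity is at most $4\pi nM(1+r/n)^{-(n-k-2)}\le1/400$. Fix $w$ with $\|\Pi\psi_w\|_1\le\|\Pi\psi_w\|_2\le1/20$.

Let $\mu$ have density $\psi_w-\Pi\psi_w$. This density is orthogonal to every bounded function of every view, so $\mu$ is a ghost. It satisfies $\|\mu\|\le\pi+1/20$ and

$$\int\operatorname{clip}(10Tw^\top x)\,d\mu\ge\frac1{10}-\frac1{20}.$$

Lemma 6 applies with $\alpha=1/64$ and $\gamma=1/(10T)$. ∎

## 4 General Algorithm and Optimal Menus

Call a function *visible* if it has the form $\sum_jf_j(A_jx)$, with continuous and possibly complex-valued $f_j$. Its expectation can be estimated by choosing a view at random. Algorithm 1 does this for visible approximations of the loss.

> **Algorithm 1.** Learning from a menu
>
> **Input:** finite sets $\mathcal W$ of predictors and $\mathcal Y$ of labels, and a real visible function $\sum_jf_{w,y,j}(A_jx)$ for each $(w,y)\in\mathcal W\times\mathcal Y$.
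>
> 1. For each example $(x_t,y_t)$, round $y_t$ to a nearest $\tilde y_t\in\mathcal Y$.
> 2. Draw $j_t$ uniformly from $\{1,\dots,M\}$ and observe $A_{j_t}x_t$.
> 3. Let $\hat L(w)$ be the average over $t$ of $Mf_{w,\tilde y_t,j_t}(A_{j_t}x_t)$.
> 4. Return a minimizer of $\hat L$ on $\mathcal W$.

**Lemma 9.** *Suppose that for every $\|\xi\|\le T$, some visible function is within $\eta$ of $e^{i\xi^\top x}$ throughout $\mathbb B$. Then $\varepsilon(\mathcal M)\le C(\eta+1/T)$. In particular, if all polynomials of degree less than $r$ are visible, then $\varepsilon(\mathcal M)\le C/r$.*

Gaussian views provide such approximations.

**Lemma 10.** *There are absolute constants $c_1\in(0,1]$ and $C_1$ with the following property. Let $1\le k\le n$ and $M\ge(2n)^{C_1}$, and put $T=c_1(\sqrt{k\log M}+\log M)$. There are $M$ linear maps $\mathbb R^n\to\mathbb R^k$ such that every $\|\xi\|\le T$ admits a visible function $f$ with*

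$$|f|\le M^{1/4}\ \text{ on }\mathbb R^n,\qquad|f(x)-e^{i\xi^\top x}|\le M^{-1/10}\ \text{ for }\|x\|\le1.$$

Both lemmas are proved in Appendix B. We now derive the upper bounds.

*Proof of Theorems 3 and 5 (upper bounds).* We use the classical duality for ridge functions [12]. For $l<r(\mathcal M)$, the powers $(u^\top x)^l$ with $u$ in a row space span all homogeneous polynomials of degree $l$. Otherwise a nonzero linear functional $J$ would annihilate them. Then $u\mapsto J((u^\top x)^l)$ would be a nonzero homogeneous polynomial of degree $l$ vanishing on every row space. So all polynomials of degree less than $r(\mathcal M)$ are visible, and Lemma 9 applies.

A polynomial vanishing on $M$ distinct hyperplanes is divisible by $M$ pairwise nonproportional linear forms. Hence $r(\mathcal M)\ge M$ in the second part of Theorem 5. ∎

*Proof of Theorem 1 (upper bound).* Write $\lambda=\log M$. We construct two menus and take the better one.

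*A random menu.* We first show that

$$1/\varepsilon^*(d,k,M)\ge c\big(\sqrt{dk\lambda/m}+d\lambda/m\big).\tag{2}$$

The expression in parentheses is at most $2d\lambda$, and $M^{-1/60}\le C/(d\lambda)$ when $C_0\ge120$. By Lemma 9, it suffices to approximate frequencies of this order with error $M^{-1/60}$. For $k\le d/2$, Lemma 10 with $n=d$ does so.

For $k>d/2$, choose $q=\lfloor d/(2m)\rfloor\ge d/(4m)$ disjoint blocks of $2m$ coordinates. Put $M'=\lfloor M/q\rfloor\ge\sqrt M$. For large $C_0$, Lemma 10 applies with parameters $(2m,m,M')$. It gives maps $A'_j$, a frequency bound $T'\ge c(\sqrt{m\lambda}+\lambda)$, and error $\eta=M'^{-1/10}$. The view indexed by $(b,j)$ reveals $A'_jx_b$ and all coordinates outside block $b$. There are at most $M$ such views, each of rank at most $k$.

Let $\|\xi\|\le T:=qT'/8$. The set $S$ of blocks with $\|\xi_b\|^2\le2T^2/q$ has at least $q/2$ members. For $b\in S$ we have $\|\xi_b\|\sqrt{32/q}\le T'$. Rescaling Lemma 10 therefore gives a sum $f_b$ of functions of the $A'_jx_b$ such that

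$$|e^{i\xi_b^\top x_b}-f_b(x_b)|\le\begin{cases}\eta&\text{if }\|x_b\|^2\le32/q,\\1+M'^{1/4}\le\eta^{-3}&\text{always.}\end{cases}$$

Let $I$ be the set of coordinates outside the blocks of $S$, and consider

$$e^{i\xi_I^\top x_I}\prod_{b\in S}\big(e^{i\xi_b^\top x_b}-f_b(x_b)\big).$$

The leading term of its expansion is $e^{i\xi^\top x}$. Every other term is some $f_b(x_b)$ times a function of the coordinates outside $b$, and is therefore visible. For $x\in\mathbb B$, at most $q/32$ blocks have $\|x_b\|^2>32/q$. The product thus has modulus at most $\eta^{q/2-4q/32}\le M^{-1/60}$. Since $T\ge c(d/m)(\sqrt{m\lambda}+\lambda)$, this proves (2).

*A grid menu.* This construction needs only $M\ge d$. Choose $q=\lfloor d/(m+1)\rfloor\ge d/(4m)$ disjoint blocks of $m+1$ coordinates, and put $M'=\lfloor M/q\rfloor\ge M/d$. Let $s\ge0$ be the largest integer with $\binom{s+m}m\le M'$. From $M'<(e(s+1+m)/m)^m$ we get

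$$s+1\ge\max\big\{1,\ m\big((M/d)^{1/m}/e-1\big)\big\}.\tag{3}$$

For each block $b$ and each $\nu\in\mathbb Z_{\ge0}^m$ with $\sum_i\nu_i\le s$, include the view that reveals $(1,\nu)^\top x_b$ and all coordinates outside $b$. These are at most $M$ views of rank $k$.

No nonzero polynomial of degree at most $s$ vanishes at all these $\nu$. Indeed, the evaluation matrix of the basis $\prod_i\binom{t_i}{\nu_i}$ is triangular with unit diagonal. By the duality above, every polynomial of degree at most $s$ in $x_b$ is a sum of functions of the forms $(1,\nu)^\top x_b$.

A monomial of degree less than $q(s+1)$ has degree at most $s$ in some block, so it is visible. Lemma 9 gives

$$1/\varepsilon^*(d,k,M)\ge c\,q(s+1).\tag{4}$$

Finally, $m\ge\log d$ implies $d^{1/m}\le e$. If $M^{1/m}\ge e^3$, then (3) and (4) give $1/\varepsilon^*\ge cdM^{1/m}$. Otherwise $d(M^{1/m}-1)\le Cd\lambda/m$. In either case, combining with (2) yields $1/\varepsilon^*\ge c\Phi$. ∎

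## 5 Conclusions and Future Work

No finite menu of non-injective linear measurements removes the precision limit of the absolute and hinge losses. Theorem 1 determines how far a menu can lower it, when $d-k\ge\log d$ and $d^{C_0}\le M\le e^{(d-k)^2}$. Outside this range, our bounds do not match up to absolute constants. Corollary 4 gives the exact power of $M$ in each fixed dimension, and Theorem 5 leaves a factor $\log^2M$ when $k=d-1$.

It would be interesting to remove that factor, and to find the correct dependence on $d$ in Theorem 3. Our learner searches a finite net, and we have not optimized its sample size or running time. Whether the optimal menus admit efficient learners is open.

## References

[1] C. Bélisle, J.-C. Massé and T. Ransford. When is a probability measure determined by infinitely many projections? *Ann. Probab.*, 1997.

[2] S. Ben-David and E. Dichterman. Learning with restricted focus of attention. *J. Comput. System Sci.*, 1998.

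[3] B. Bullins, E. Hazan and T. Koren. The limits of learning with missing data. *NIPS*, 2016.

[4] N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir. Efficient learning with partially observed attributes. *JMLR*, 2011.

[5] A. Cholaquidis. Sharp stability for restricted Cramér–Wold projections. arXiv:2612.32456.

[6] J. A. Cuesta-Albertos, R. Fraiman and T. Ransford. A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.*, 2007.

[7] A. Daniely. Depth separation for neural networks. *COLT*, 2017.

[8] I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[9] E. Hazan and T. Koren. Linear regression with limited observation. *ICML*, 2012.

[10] L. A. Khalfin and L. B. Klebanov. A solution of the computer tomography paradox and estimating the distances between the densities of measures with the same marginals. *Ann. Probab.*, 1994.

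[11] Y. Kou, Y. Wang and R. Meka. Learning with erasures. arXiv:2612.39885.

[12] V. Ya. Lin and A. Pinkus. Fundamentality of ridge functions. *J. Approx. Theory*, 1993.

[13] B. F. Logan. The uncertainty principle in reconstructing functions from projections. *Duke Math. J.*, 1975.

[14] V. E. Maiorov. On best approximation by ridge functions. *J. Approx. Theory*, 1999.

[15] O. Ortega-Moreno. An optimal plank theorem. *Proc. Amer. Math. Soc.*, 2021.

[16] G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.

[17] Y. Zhao. Exploring a planet, revisited. *Amer. Math. Monthly*, 2022.

## A Proofs

### A.1 Proof of Lemma 7

For $|\theta|\le\pi/2$, let

$$K(\theta)=\Big(\frac{\sin r\theta}{r\sin\theta}\Big)^2=\sum_{|j|<r}\frac{r-|j|}{r^2}e^{2ij\theta}$$

be the normalized Fejér kernel. Define

$$g(a\sin\theta)=T\sin((6r+1)\theta)\cos^{2r-1}(\theta)\,K(\theta),$$

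and set $g=0$ outside $[-a,a]$. Property 2 follows from

$$\int_{-\pi/2}^{\pi/2}K=\frac\pi r,\qquad K\le\min\{1,(r\sin\theta)^{-2}\},\qquad\cos^{2r-1}\theta\le e^{-r\sin^2\theta/2}.$$

Write $\cos^{2r}(\theta)K(\theta)=\sum_{|j|<2r}p_je^{2ij\theta}$. The coefficients are nonnegative, satisfy $p_j=p_{-j}$, and sum to one. With $t=a\sin\theta$,

$$g(t)\,dt=r\sum_jp_j\sin(h_j\theta)\,d\theta,\qquad h_j=6r+1+2j.$$

Each $h_j$ is odd and lies between $2r+3$ and $10r-1$.

Even moments of $g$ vanish by symmetry. For odd $l\le r$, the function $\sin^l\theta$ is a combination of sines of odd frequencies at most $l$. These are orthogonal to every $\sin(h_j\theta)$ on $[-\pi/2,\pi/2]$, which proves property 1.

Finally,

$$\int\operatorname{sign}(t)\,g(t)\,dt=r\sum_j\frac{2p_j}{h_j}\ge\frac15.$$

Replacing $\operatorname{sign}(t)$ by $\operatorname{clip}(10Tt)$ changes this integral by at most $\|g\|_\infty/(10T)\le1/10$. ∎

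### A.2 Proof of Theorem 3 (lower bound)

Take a nonzero homogeneous polynomial $P$ of degree $r(\mathcal M)$ that vanishes on all row spaces. Multiply it by a power of a linear form so that its degree $r$ is odd and $3\le r\le r(\mathcal M)+2$. Rotate and normalize so that $\max_{\|\xi\|=1}|P(\xi)|=P(e_1)=1$.

Write $x=(t,z)$ and $\xi=(\tau,\zeta)$ in $\mathbb R\times\mathbb R^{d-1}$. We use the convention $\hat f(\xi)=\int e^{-i\xi^\top x}f(x)\,dx$.

Take $g$ from Lemma 7 with $a=1/d$, so that $T=dr$. Its vanishing moments give $|\hat g(s)|\le\pi\min\{1,(e|s|/T)^r\}$ for real $s$. Together with property 2 and Plancherel's theorem, this yields

$$|\hat g(s)|\le\frac{Cs^2}{T^2+s^2},\qquad\int|\hat g|^2\le CT,\qquad\int|\hat g'|^2\le\frac CT.\tag{5}$$

*Construction.* Define

$$Q(\xi)=P(\xi/\|\xi\|)\,\hat g(\|\xi\|).$$

Since $\hat g$ is odd and vanishes to order at least $r$, we can write $\hat g(s)=s^rG(s^2)$ with $G$ entire. Thus $Q(\xi)=P(\xi)G(\sum_j\xi_j^2)$ extends to an entire function. For complex $\xi$, the equation $s^2=\sum_j\xi_j^2$ implies

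$$2(\operatorname{Im}s)^2=|s^2|-\operatorname{Re}s^2\le2\|\operatorname{Im}\xi\|^2.$$

So $|Q(\xi)|$ is at most a polynomial in $\|\xi\|$ times $e^{a\|\operatorname{Im}\xi\|}$. By the Paley–Wiener–Schwartz theorem, an entire function with this growth is the Fourier transform of a distribution supported in $a\mathbb B$. The distribution is real, because $Q(-\xi)=\overline{Q(\xi)}$ on $\mathbb R^d$.

Let $V$ be the volume of the unit ball of $\mathbb R^{d-1}$, and let $\rho(z)=\frac{d+1}{2V}(1-\|z\|^2)_+$. Integration in polar coordinates gives

$$\int\rho=1,\qquad\|\rho\|_2^2\le2/V,\qquad\|\nabla\rho\|_2^2\le(d+1)^2/V.$$

Define $\mu$ by $\hat\mu(\tau,\zeta)=Q(\tau,\zeta)\hat\rho(\zeta)$. It is real and supported in $(1+1/d)\mathbb B$.

*Total variation.* Fix $\zeta\ne0$ and put $s=\sqrt{\tau^2+\|\zeta\|^2}$. On $|\tau|\le\|\zeta\|$ use $|Q|\le\pi$. On the complement, change variables using $|d\tau/ds|\le\sqrt2$. By (5),

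$$\int|Q|^2\,d\tau\le C(\|\zeta\|+T).$$

As $\tau$ varies, $\xi/\|\xi\|$ moves along a great circle at speed $\|\zeta\|/s^2$. On that circle $P$ is a trigonometric polynomial of degree at most $r$, bounded by one. Bernstein's inequality bounds its derivative by $r$. Therefore

$$|\partial_\tau Q|\le|\hat g'(s)|\frac{|\tau|}s+\frac{Cr\|\zeta\|}{T^2+\tau^2}.$$

Since $|ds/d\tau|=|\tau|/s\le1$, the square of the first term integrates to at most $C/T$. The square of the second integrates to at most $Cr^2\|\zeta\|^2/T^3$. As $T=dr$, we conclude that

$$\int\big(|Q|^2+T^2|\partial_\tau Q|^2\big)\,d\tau\le CT\big(1+\|\zeta\|^2/d^2\big).$$

By Plancherel's theorem, $\mu$ is a function in $L^2$ and

$$\int(1+T^2t^2)\,\mu^2\le CT\big(\|\rho\|_2^2+d^{-2}\|\nabla\rho\|_2^2\big)\le CT/V.$$

Cauchy–Schwarz on the support now gives

$$\|\mu\|_1^2\le\frac\pi T\,V(1+1/d)^{d-1}\cdot\frac{CT}V\le C.$$

*Conclusion.* The transform $\hat\mu$ vanishes on each row space, so each $A_j$ sends $\mu$ to zero. Also $\hat\mu(\tau,0)=\hat g(\tau)$, so the first marginal of $\mu$ is $g$. The image of $\mu$ under $x\mapsto x/2$ is thus a ghost on $\mathbb B$. By property 3, Lemma 6 applies to it with $w=e_1$, $\alpha=c$ and $\gamma=1/(20dr)$. ∎

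### A.3 Proof of Theorem 5 (lower bound)

Repeating views does not change the limit, so we may assume that $M$ exceeds a large absolute constant. Choose a nonzero $v_j\in\ker A_j$ for each $j$. Let $w$ maximize $\prod_j|v_j^\top w|$ on the unit sphere, and put $b_j=v_j/(v_j^\top w)$. Then $A_jb_j=0$ and $w^\top b_j=1$.

**Lemma 11.** *For every $s\in\mathbb R^M$, $\ \|\sum_js_jb_j\|\le CM\log M\cdot\|s\|_\infty$.*

*Proof.* The component along $w$ has size at most $M\|s\|_\infty$. Fix a unit vector $u\perp w$, and order the numbers $a_j=b_j^\top u$ by decreasing absolute value. Maximality of $w$ gives $\prod_j|1+a_jt|\le(1+t^2)^{M/2}$ for real $t$.

The rational function $\prod_j(1+a_jt)/(1-it)^M$ is bounded and holomorphic in the upper half-plane, and has modulus at most one on the real line. By the maximum principle at $t=iy$, for $y>0$,

$$\prod_j(1+a_j^2y^2)^{1/2}\le(1+y)^M\le e^{My}.$$

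If $a_j\ne0$, taking $y=1/|a_j|$ gives $2^{j/2}\le e^{M/|a_j|}$. Thus $|a_j|\le3M/j$, and $\sum_j|a_j|\le CM\log M$. ∎

We next build an analogue of the parity measure of [3] whose coordinate sum is concentrated on an interval of constant length. Put $R=\lceil4\log_2M\rceil$. Let $p$ be the density of a sum of $R$ independent uniform variables on $[-1,1]$. Then $\hat p(\omega)=(\sin\omega/\omega)^R$ has modulus at most $M^{-4}$ for $\omega\ge2$. Define

$$\nu(s)=\sqrt{MR}\ \prod_jp(s_j)\cdot\operatorname{Im}\int_2^4(1-|\omega-3|)\prod_j\big(e^{i\omega s_j}-\hat p(\omega)\big)\,d\omega.$$

This function is supported on $[-R,R]^M$, and its integral in any one variable is zero.

Deleting the terms $\hat p(\omega)$ changes $\nu$ by at most $\sqrt{MR}\,((1+M^{-4})^M-1)=o(1)$ in $L^1$. What remains is

$$\sqrt{MR}\ G\Big(\sum_js_j\Big)\prod_jp(s_j),\qquad G(t)=\sin(3t)\Big(\frac{\sin(t/2)}{t/2}\Big)^2.$$

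The function $G$ is integrable and bounded by one. Inserting a factor $e^{-\delta|t|}$ and letting $\delta\downarrow0$ shows that

$$\int\operatorname{sign}(t)\,G(t)\,dt=\int_2^4(1-|\omega-3|)\frac2\omega\,d\omega\ge\frac12.$$

Hence $\int\operatorname{clip}(4t)\,G(t)\,dt\ge1/4$.

Under $\prod_jp(s_j)$, the variable $\sum_js_j$ is a sum of $MR$ independent uniform variables. By the local limit theorem for densities, its density multiplied by $\sqrt{MR}$ is uniformly bounded and tends pointwise to $\sqrt{3/(2\pi)}$. Dominated convergence gives, for large $M$,

$$\|\nu\|_1\le C,\qquad\int\operatorname{clip}\Big(4\sum_js_j\Big)\nu(s)\,ds\ge c.$$

Let $\mu$ be the image of $\nu$ under $s\mapsto x=\Lambda^{-1}\sum_js_jb_j$, where $\Lambda=CRM\log M$. By Lemma 11 it is supported in $\mathbb B$. Since $A_jx$ does not depend on $s_j$, it is a ghost. Since $w^\top x=\Lambda^{-1}\sum_js_j$, Lemma 6 applies with $\alpha=c$ and $\gamma=1/(4\Lambda)$. ∎

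### A.4 Proof of Corollary 2

The sets of at most $k$ tests are covered by $M=N^k$ views of rank at most $k$. Here $m\ge d/2\ge\log d$ and $k\le\log M\le m$. Theorem 1 applies and gives $\Phi\le Ck\log N$.

Its lower bound comes from the pair of distributions in Lemma 6, and it survives adaptive testing. To see this, fix the learner's randomness and past observations. The event that it runs exactly a set $S$ of tests and obtains a transcript in a given measurable set depends only on $y$ and the tests in $S$. That event has the same probability under both distributions. Summing over $S$ shows that the transcripts have the same law.

For the upper bound, apply Lemma 10 with $N$ views of rank one. If $f$ approximates $e^{i\xi^\top x}$ as in that lemma, then $f^k$ is a sum of functions of at most $k$ tests. It approximates $e^{ik\xi^\top x}$ within $(1+N^{-1/10})^k-1\le C/d$, for large $C_0$. Lemma 9 applies with $T=c_1k\log N$. ∎

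### A.5 Proof of Corollary 4

The upper bound follows from (3) and (4). For the lower bound, let $r=\lceil dM^{1/m}\rceil$. Vanishing on all row spaces imposes at most $M\binom{r+k-1}{k-1}$ linear conditions on homogeneous polynomials of degree $r$. Since

$$\binom{r+d-1}{d-1}\Big/\binom{r+k-1}{k-1}=\prod_{i=k}^{d-1}(1+r/i)>(r/d)^m\ge M,$$

a nonzero solution exists. Thus $r(\mathcal M)\le r$, and Theorem 3 applies. ∎

## B Analysis of Algorithm 1 and of Gaussian Menus

*Proof of Lemma 9.* For $|s|\le6$,

$$|s|=3-\frac{24}{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos(j\pi s/6)}{j^2}.$$

Substitute $s=w^\top x-y$. The $j$th term has frequency at most $j\pi/2$ as a function of $x$. Approximate the terms with $j\le2T/\pi$ by real visible functions, and discard the others. The total error is at most $C(\eta+1/T)$.

The same bound holds for the hinge loss. Indeed, for $|p|\le3$ it equals $(|p-y|+1-yp)/2$, and $p=|p+3|-3$.

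Call this error bound $\eta'$, and run Algorithm 1 with finite $\eta'$-nets of the predictors and the labels. Then $|\mathbb E\hat L(w)-L_{\mathcal D}(w)|\le2\eta'$ for all $w\in\mathcal W$. The algorithm uses finitely many continuous functions on compact sets, so its summands are bounded independently of $\mathcal D$. Hence $\mathbb E\max_w|\hat L(w)-\mathbb E\hat L(w)|$ tends to zero with the sample size, uniformly in $\mathcal D$. The expected excess loss is at most $5\eta'+o(1)$.

For the last claim, take $T=r/6$ and use the Taylor polynomial of $e^{i\xi^\top x}$ of degree $r-1$. Its error is at most $T^r/r!\le2^{-r}\le1/r$. ∎

*Proof of Lemma 10.* Write $\xi=k\tau w$ with $\|w\|=1$ and $\tau\ge0$. Let $\mathrm{He}_j(t)=\mathbb E(t+iZ)^j$ be the Hermite polynomials, where $Z$ is standard normal. Define

$$F_\xi(u,s)=\sum_{j\ge0}\frac{(i\tau s)^j\,\mathrm{He}_j(u^\top w)}{(j!)^2}.$$

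Let $u\sim\mathcal N(0,I_n)$ and $\|x\|\le1$. Gaussian integration by parts gives

$$\mathbb E\big[\mathrm{He}_j(u^\top w)(u^\top x)^j\big]=j!\,(w^\top x)^j.$$

Each of the two factors inside this expectation has $L^4$ norm at most $(C\sqrt j)^j$. So the $j$th term of $F_\xi(u,u^\top x)$ has $L^2$ norm at most $(C\tau)^j/j!$. It follows that

$$\mathbb EF_\xi(u,u^\top x)=e^{i\tau w^\top x},\qquad\mathbb E|F_\xi(u,u^\top x)|^2\le1+(e^{C\tau}-1)^2\le e^{C\min\{\tau,\tau^2\}}.$$

For a matrix $A$ with independent standard Gaussian rows $u_1,\dots,u_k$, put

$$H_\xi(A,x)=\prod_{l=1}^kF_\xi(u_l,u_l^\top x).$$

Given $A$, this is a continuous function of $Ax$. Its mean is $e^{i\xi^\top x}$. Its second moment is at most $\exp(C\min\{T,T^2/k\})$, which is at most $M^{1/8}$ if $c_1$ is small enough.

Let $\tilde H_\xi$ be the projection of $H_\xi$ onto the complex disc of radius $M^{1/4}$. This changes the mean by at most $M^{-1/4}\,\mathbb E|H_\xi|^2\le M^{-1/8}$. Draw $A_1,\dots,A_M$ independently, and define the visible function

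$$f_\xi(x)=\frac1M\sum_j\tilde H_\xi(A_j,x).$$

It is bounded by $M^{1/4}$ everywhere. For fixed $\xi$ and $\|x\|\le1$, Hoeffding's inequality for the real and imaginary parts gives

$$\Pr\big(|f_\xi(x)-e^{i\xi^\top x}|>2M^{-1/8}\big)\le4\exp(-M^{1/4}/4).\tag{6}$$

To make this uniform, put $R=C(n+\log M)$ with $C$ large. Then $k,T\le R$, and with probability at least $1/2$ all $kM$ rows have norm at most $R$. Cauchy's estimate for the generating function $e^{tz-z^2/2}$ gives $|\mathrm{He}_j(t)|/j!\le e^{|t|+1/2}$. For such rows and $\|x\|\le1$,

$$|F_\xi(u,u^\top x)|\le e^{R+1/2+\tau R},\qquad\|\nabla_xF_\xi(u,u^\top x)\|\le\tau R\,e^{R+1/2+\tau R}.$$

Projection onto a disc is $1$-Lipschitz, so on this event every $f_\xi$ is $e^{4R^2}$-Lipschitz on the unit ball.

Take an $M^{-1}e^{-4R^2}$-net of the unit ball and an $M^{-1}$-net of $\{\|\xi\|\le T\}$, with at most $e^{CR^3}$ pairs of net points. If $M\ge(2n)^{C_1}$ and $C_1$ is large, the probabilities (6) sum to less than $1/2$ over these pairs. Some menu therefore satisfies both the Lipschitz bound and all the estimates on the nets.

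For an arbitrary $\xi$, use the function belonging to a nearest net point. Its error on the unit ball is at most $2M^{-1/8}+3/M\le M^{-1/10}$. ∎
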